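# Vanishing weights in resolvent methods for common zeroes of accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $x_{n+1}:=\sum_{i=1}^d\alpha_{i,n}J^{A_i}_{r_n}x_n$, where the $A_i$ are m-accretive operators with a common zero, $\inf r_n>0$, and the convex weights may tend to zero. The space is uniformly convex, and either satisfies Opial's condition or has a dual with the Kadec–Klee property. For $d=2$ the iterates converge weakly whatever the weights are. For arbitrary $d$ they do so if the weights can be ranked by order of magnitude. The limit is a zero of each operator whose weights are not summable. For $d=3$ we show that weak convergence can fail in $\ell^2$, even for monotone weights with $\sum_n\min_i\alpha_{i,n}=\infty$. This determines exactly which domination relations between the weights force weak convergence.

*MSC:* 47H06; 47H09; 47J25

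*Keywords:* Accretive operator; Resolvent; Common zero; Vanishing weights; Weak convergence

## 1. Introduction

In what follows, $X$ is a real Banach space and $E$ is a nonempty closed convex subset of $X$. For an m-accretive operator $A$ with domain $D_A\subset E$ and for $r>0$, the resolvent $J_r^A:=(I+rA)^{-1}$ is a nonexpansive mapping with fixed point set $A^{-1}(0)$.

Maingé [12] investigated the scheme
$$x_{n+1}:=\alpha_nT_nx_n+(1-\alpha_n)J^A_{r_n}x_n,\qquad x_0\in E,\tag{1.1}$$
where the $T_n$ are nonexpansive self-mappings of $E$. His weak convergence theorems require $(\alpha_n)$ to be either summable or bounded away from $0$ and $1$. The viscosity weights, for which $\alpha_n\to0$ and $\sum\alpha_n=\infty$, lie between these two cases and are treated only when $T_n$ is a fixed contraction. We ask what these weights do when the contraction is replaced by a second resolvent, or by a nonexpansive mapping that fixes some zero of $A$. We also ask what happens when several such terms fade at different rates.

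To cover both questions, we consider
$$x_{n+1}:=x_n+\sum_{i=1}^d\alpha_{i,n}(T_{i,n}x_n-x_n),\qquad x_0\in E,\tag{1.2}$$
where $\alpha_{i,n}\ge0$ and $\sum_i\alpha_{i,n}\le1$. The following conditions, in which $\varepsilon>0$ is fixed, are always assumed for (1.2):

(H1) Each index $i$ is of one of two types. For the first type, $T_{i,n}=J^{A_i}_{r_{i,n}}$, where $A_i$ is m-accretive, $D_{A_i}\subset E$ and $r_{i,n}\ge\varepsilon$; we set $F_i:=A_i^{-1}(0)$. For the second type, $T_{i,n}=T_i$ is a nonexpansive self-mapping of $E$; we set $F_i:=\mathrm{Fix}(T_i)$.

(H2) For each $n$, the weights of the second type add up to at most $1-\varepsilon$.

(H3) $F_1\cap\dots\cap F_d\ne\emptyset$.

Our convergence results use the geometric condition

(G) $X$ is uniformly convex, and either $X$ satisfies Opial's condition or $X^*$ has the Kadec–Klee property.

For one mapping, divergent series conditions go back to Groetsch [10] and Reich [14]; see [3] for recent work on the linear case. For several metric projections in Euclidean space, Aharoni and Censor [1] proved convergence when $\sum_n\alpha_{i,n}=\infty$ for each $i$. In Hilbert space, Bauschke and Borwein [4, Theorem 3.20] obtain weak convergence when every mapping is used at bounded intervals with weights bounded away from zero. Under a divergent series condition on the smallest weights, they show that exactly one weak cluster point lies in the intersection, which leaves room for other cluster points outside it. Weights in $\{0,1\}$ give the unrestricted products studied by Bruck [7] and by Dye and Reich [8].

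Let $\succeq$ be a preorder on a set of indices, and read $i\succeq j$ as "$i$ dominates $j$". Two indices are *equivalent* if each dominates the other. The weights *respect* $\succeq$ if $i\succeq j$ implies $\alpha_{j,n}=O(\alpha_{i,n})$ as $n\to\infty$. We call $\succeq$ *almost total* if, whenever $i$ and $j$ are incomparable, every index is either equivalent to one of them or dominated by both. Total preorders are almost total, and so is every preorder on two indices.

Under (G), we prove that (1.2) converges weakly if its weights respect an almost total preorder, and that the limit belongs to $F_i$ whenever $\sum_n\alpha_{i,n}=\infty$ (Theorem 3.3). For every other preorder we construct resolvents in $\ell^2$, and nonsummable weights respecting it, for which weak convergence fails (Theorems 4.3 and 4.4). To our knowledge, these results are new even in Hilbert space.

## 2. Preliminaries

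We write $\rightharpoonup$ for weak convergence and $J$ for the normalized duality map, which may be multivalued. It satisfies
$$\|x+y\|^2\le\|x\|^2+2\langle y,f\rangle,\qquad \forall x,y\in X,\ \forall f\in J(x+y).\tag{2.1}$$
An operator $A$ is accretive if $\|x_1-x_2\|\le\|x_1-x_2+r(y_1-y_2)\|$ whenever $y_1\in Ax_1$, $y_2\in Ax_2$ and $r>0$. It is m-accretive if, in addition, each $I+rA$ is onto. The properties in (G) are the following:

(1) $X$ satisfies Opial's condition if $u_k\rightharpoonup u$ and $v\ne u$ imply $\limsup\|u_k-u\|<\limsup\|u_k-v\|$. This holds in uniformly convex spaces with a weakly continuous duality map [13].

(2) $X^*$ has the Kadec–Klee property if $f_k\rightharpoonup f$ and $\|f_k\|\to\|f\|$ imply $f_k\to f$. This holds if $X$ is reflexive with a Fréchet differentiable norm (see [9]).

In particular, every $L^p$ space with $1<p<\infty$ satisfies (G).

We collect here the facts used in Section 3.

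**Remark 2.1** (*See Xu [15]*). Given a ball in a uniformly convex space, there is a continuous strictly increasing function $g$ with $g(0)=0$ such that
$$\Big\|\sum_l t_ly_l\Big\|^2\le\sum_l t_l\|y_l\|^2-t_it_j\,g(\|y_i-y_j\|),\qquad i\ne j,\tag{2.2}$$
for every finite convex combination of points of the ball. The two-point case is in [15]. The general case follows by grouping $y_i$ with $y_j$.

**Remark 2.2** (*See Browder [6]*). Let $X$ be uniformly convex and $S:E\to E$ nonexpansive. If $(u_k)\subset E$, $u_k\rightharpoonup u$ and $u_k-Su_k\to0$, then $Su=u$.

**Remark 2.3.** Let $p\in A^{-1}(0)$ and $y:=J_r^Ax$. Accretivity gives $\|y-p\|\le\|\frac12(x-p)+\frac12(y-p)\|$. In a uniformly convex space, (2.2) then yields, for $x$ in a bounded set,
$$\|J_r^Ax-p\|^2\le\|x-p\|^2-\tfrac12g(\|x-J_r^Ax\|).\tag{2.3}$$
For $r\ge\varepsilon$, the identity $y=J^A_\varepsilon(\frac\varepsilon rx+(1-\frac\varepsilon r)y)$ gives
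$$\|x-J^A_\varepsilon x\|\le2\|x-J^A_rx\|.\tag{2.4}$$

**Remark 2.4.** A nonempty finite set with an almost total preorder can be written as $C\cup C'\cup\{i_1,\dots,i_q\}$, $q\ge0$. Here $C$ and $C'$ are equivalence classes, possibly equal, and the remaining indices $i_1\succeq\dots\succeq i_q$ are dominated by every element of $C\cup C'$.

For a total preorder, let $C=C'$ be the top class. Otherwise take the classes of two incomparable indices $i,j$. Any two remaining indices are comparable: if not, one of them would dominate $i$, and hence $j\succeq i$.

The next lemma adapts arguments of Opial [13], Reich [14] and García Falset et al. [9] to a pair of sequences.

**Lemma 2.1.** *Assume* (G). *Let $W_k:E\to E$ be nonexpansive mappings which all fix $p$ and $z$, and let $(u_k)\subset E$ satisfy*
$$u_k\rightharpoonup z,\qquad W_ku_k\rightharpoonup p,\qquad\|u_k-p\|-\|W_ku_k-p\|\to0.$$
*Then $z=p$.*

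**Proof.** Suppose $z\ne p$. Opial's condition would give
$$\limsup\|W_ku_k-p\|<\limsup\|W_ku_k-z\|\le\limsup\|u_k-z\|<\limsup\|u_k-p\|,$$
although the first and last terms are equal.

Assume now that $X^*$ has the Kadec–Klee property. Fix $t\in(0,1)$ and set
$$y_k:=W_k(tu_k+(1-t)p),\qquad a_k:=\frac{y_k-p}{t},\qquad b_k:=\frac{W_ku_k-y_k}{1-t}.$$
Both $\|a_k\|$ and $\|b_k\|$ are at most $\|u_k-p\|$, while $ta_k+(1-t)b_k=W_ku_k-p$. So $a_k-b_k\to0$ by (2.2), and
$$y_k=p+t(W_ku_k-p)+t(1-t)(a_k-b_k)\rightharpoonup p.$$
Since $W_kz=z$, we get
$$\|p-z\|\le\liminf\|y_k-z\|\le\liminf\|p-z+t(u_k-p)\|.$$
This holds for every $t\in(0,1)$. After passing to a subsequence, we therefore find $t_k\downarrow0$ such that $w_k:=p-z+t_k(u_k-p)$ satisfies $\|w_k\|^2\ge\|p-z\|^2-t_k^2$. Take $f_k\in J(w_k)$. By (2.1),
$$\langle u_k-p,f_k\rangle\ge-t_k/2.\tag{2.5}$$
We may assume $f_k\rightharpoonup f$. As $w_k\to p-z$, we have $\langle p-z,f\rangle=\|p-z\|^2$ and $\|f_k\|\to\|p-z\|$. Hence $\|f_k\|\to\|f\|$, and so $f_k\to f$. Passing to the limit in (2.5) gives $-\|p-z\|^2\ge0$, a contradiction. □

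## 3. Weak convergence results

For (1.1) with $r_n\to\infty$, the following results are given in [12, Theorems 4.1 and 4.5]:

- If $\sum\alpha_n<\infty$, the $T_n$ have a common fixed point, $A$ has a zero, and $X$ has a weakly continuous duality map and satisfies Opial's condition, then $(x_n)$ converges weakly to a zero of $A$.
- If $(\alpha_n)\subset[\varepsilon,1-\varepsilon]$, $T_n=J^B_{r_n}$, $A$ and $B$ have a common zero, and $X$ is uniformly convex with a Fréchet differentiable norm or a weakly continuous duality map, then $(x_n)$ converges weakly to a common zero.

When a nonsummable weight tends to zero, the basic estimate makes the corresponding residual small only along a subsequence. Remark 2.2 then applies only to some of the weak cluster points. We will start near an arbitrary cluster point and wait until one more residual is small. During the wait, only mappings that fix this cluster point receive an appreciable total weight.

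In this section, $(x_n)$ is generated by (1.2). We set
$$\Sigma:=\Big\{i:\sum_n\alpha_{i,n}=\infty\Big\},\qquad F_M:=\bigcap_{i\in M}F_i\quad(F_\emptyset:=E).$$
We also put $S_i:=J^{A_i}_\varepsilon$ or $S_i:=T_i$, according to the type of $i$.

**Lemma 3.1.** *If $X$ is uniformly convex, then $(x_n)$ is bounded, $x_{n+1}-x_n\to0$, and*
$$\sum_{n:\ \|x_n-S_ix_n\|\ge\delta}\alpha_{i,n}<\infty\qquad\text{for every } i \text{ and every }\delta>0.\tag{3.1}$$

**Proof.** Fix $p\in\bigcap_iF_i$. The numbers $\Delta_n:=\|x_n-p\|^2-\|x_{n+1}-p\|^2$ are nonnegative and summable. Moreover,
$$\rho_{i,n}:=\|x_n-T_{i,n}x_n\|\le D:=2\|x_0-p\|.$$
Put $T_{0,n}:=I$ and $\alpha_{0,n}:=1-\sum_{i\ge1}\alpha_{i,n}$, and count $0$ among the indices of the first type. For $j$ of the first type and $i\neq j$, (2.3) and (2.2) give
$$\Delta_n\ge\tfrac12\alpha_{j,n}g(\rho_{j,n}),\qquad\Delta_n\ge\alpha_{i,n}\alpha_{j,n}g(\|T_{i,n}x_n-T_{j,n}x_n\|).$$

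Suppose $\rho_{i,n}\ge\delta$. If $i$ is of the first type, then $\Delta_n\ge\frac12g(\delta)\alpha_{i,n}$. Otherwise, (H2) provides an index $j$ of the first type with $\alpha_{j,n}\ge\varepsilon/d$. One of $\rho_{j,n}$ and $\|T_{i,n}x_n-T_{j,n}x_n\|$ is at least $\delta/2$, so $\Delta_n\ge\frac\varepsilon{2d}g(\delta/2)\alpha_{i,n}$.

In both cases, $\alpha_{i,n}$ is summable over $\{n:\rho_{i,n}\ge\delta\}$. Together with (2.4), this proves (3.1). It also gives $\alpha_{i,n}\rho_{i,n}\to0$, and hence $x_{n+1}-x_n\to0$. □

We say that a weak cluster point $z$ of $(x_n)$ *leads to* a weak cluster point $p$ if there are a set $M\subset\Sigma$ and integers $n_k'\ge n_k\to\infty$ such that
$$x_{n_k}\rightharpoonup z\in F_M,\qquad x_{n'_k}\rightharpoonup p,\qquad\sum_{n_k\le n<n_k'}\alpha_{j,n}\to0\quad\text{for all }j\notin M.\tag{3.2}$$

**Lemma 3.2.** *Assume* (G). *If $z$ leads to $p$ and $p\in F_\Sigma$, then $z=p$.*

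**Proof.** The mappings $U_n^M:=I+\sum_{i\in M}\alpha_{i,n}(T_{i,n}-I)$ are nonexpansive self-mappings of $E$, and
$$\|x_{n+1}-U^M_nx_n\|\le D\sum_{j\notin M}\alpha_{j,n}.$$
The same estimate with $\Sigma$ in place of $M$ shows that the positive increments of $\|x_n-p\|$ are summable. Hence $\lim\|x_n-p\|$ exists.

Let $W_k:=U^M_{n_k'-1}\cdots U^M_{n_k}$, with $W_k:=I$ if $n_k'=n_k$. These mappings fix $z$ and $p$, and (3.2) gives $W_kx_{n_k}-x_{n_k'}\to0$. Lemma 2.1 applies with $u_k:=x_{n_k}$. □

**Theorem 3.3.** *Assume* (G) *and* (H1)–(H3). *If the weights with indices in $\Sigma$ respect an almost total preorder on $\Sigma$, then $(x_n)$ given by* (1.2) *converges weakly to a point of $F_\Sigma$.*

**Proof.** If $\Sigma=\emptyset$, then $\sum\|x_{n+1}-x_n\|<\infty$ and we are done. Otherwise decompose $\Sigma$ as in Remark 2.4 and set $L_s:=C\cup C'\cup\{i_1,\dots,i_s\}$, so that $L_q=\Sigma$. For nonempty $L\subset\Sigma$, put
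$$e_n(L):=\max_{i\in L}\|x_n-S_ix_n\|.$$
Lemma 3.1 gives
$$|e_{n+1}(L)-e_n(L)|\le2\|x_{n+1}-x_n\|\to0.\tag{3.3}$$
If $j\notin\Sigma$, or if every element of $L$ dominates $j$, it also gives
$$\sum_{n:\ e_n(L)\ge\delta}\alpha_{j,n}<\infty\qquad\text{for all }\delta>0.\tag{3.4}$$
Each of the sets $C,C',L_1,\dots,L_q$ contains an index dominated by all its elements. Since this index belongs to $\Sigma$, (3.4) shows that $\liminf e_n(L)=0$ for these sets.

*Step 1: waiting times.* Let $(L,M)$ be one of the pairs $(C',C)$, $(C,C')$ or $(L_s,L_{s-1})$ with $1\le s\le q$. Then (3.4) holds for every $j\notin M$. Any sequence $n_k\to\infty$ can therefore be thinned out so that
$$\sum_{n\ge n_k:\ e_n(L)\ge1/k}\alpha_{j,n}\le\frac1k\qquad\text{for all }j\notin M.$$
Let $n_k'$ be the first $n\ge n_k$ with $e_n(L)<1/k$. The last condition in (3.2) holds. By Remark 2.2, the weak cluster points of $(x_{n_k'})$ lie in $F_L$.

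In particular, every weak cluster point of $(x_n)$ in $F_{L_{s-1}}$ leads to one in $F_{L_s}$.

*Step 2: $\mu_n:=\min\{e_n(C),e_n(C')\}$ tends to zero.* Every index in $\Sigma$ is dominated by all of $C$ or by all of $C'$. By (3.4), $\|x_{n+1}-x_n\|$ is thus summable over $\{n:\mu_n\ge\delta\}$. Since $\liminf\mu_n=0$, we can follow the sequence from $n$ until it first falls below $\delta$. By (3.3),
$$\mu_n\le\delta+2\sum_{l\ge n:\ \mu_l\ge\delta}\|x_{l+1}-x_l\|.$$
Hence $\limsup\mu_n\le\delta$ for every $\delta>0$.

*Step 3: every weak cluster point $z$ leads to one in $F_{L_0}$.* As with unrestricted products of two mappings [7,8], the point is that both residuals are small when control passes from one class to the other.

Let $x_{n_k}\rightharpoonup z$. By Step 2, after passing to a subsequence and possibly exchanging $C$ and $C'$, we have $e_{n_k}(C)\to0$. Thus $z\in F_C$. Apply Step 1 to $(L,M)=(C',C)$, thinning out $(n_k)$ so that also $\mu_n<1/k$ for all $n\ge n_k$.

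If $n_k'>n_k$, then $e_{n_k'-1}(C')\ge1/k$, which forces $e_{n_k'-1}(C)<1/k$. By (3.3), $e_{n_k'}(C)\to0$, whether or not $n_k'=n_k$. The weak cluster points of $(x_{n_k'})$ therefore lie in $F_C\cap F_{C'}=F_{L_0}$.

*Step 4: conclusion.* Starting from any weak cluster point $z$, Steps 3 and 1 give weak cluster points $z,z_0,\dots,z_q$, each leading to the next, with $z_q\in F_\Sigma$. Applying Lemma 3.2 backwards along this chain gives $z_q=z_{q-1}=\dots=z$. So all weak cluster points lie in $F_\Sigma$.

Any one of them now leads to any other, with $M=\Sigma$, and Lemma 3.2 shows that they coincide. Since $(x_n)$ is bounded and $X$ is reflexive, the result follows. □

The theorem applies, for example, whenever each $\alpha_{i,n}$ is of exact order $n^{-a_i}(\ln n)^{-b_i}$. For $d=2$ its hypothesis on the preorder is always satisfied. This gives the following answer for (1.1).

**Corollary 3.4.** *Assume* (G), $\inf r_n>0$ *and $(\alpha_n)\subset[0,1]$, and let $(x_n)$ be given by* (1.1).

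(i) *Let $T_n=J^B_{r_n}$, where $B$ is m-accretive, $D_B\subset E$ and $A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$. Then $(x_n)$ converges weakly. The limit is a zero of $B$ if $\sum\alpha_n=\infty$, and a zero of $A$ if $\sum(1-\alpha_n)=\infty$.*

(ii) *Let $T_n=T$ be nonexpansive with $\mathrm{Fix}(T)\cap A^{-1}(0)\ne\emptyset$, and let $\limsup\alpha_n<1$. Then $(x_n)$ converges weakly to a zero of $A$, which is a fixed point of $T$ if $\sum\alpha_n=\infty$.*

**Remark 3.1.** The series conditions in (i) cannot be weakened. For $X=\mathbb R$, $A=0$ and $B=I$, we have $x_{n+1}=(1-\frac{\alpha_nr_n}{1+r_n})x_n$. The limit is nonzero if $x_0\ne0$ and $\sum\alpha_n<\infty$. The other condition is symmetric.

**Remark 3.2.** In (ii) it is not enough that the $T_n$ have the same fixed point set. Take $X=\mathbb C$, $A=0$, $\alpha_n=\frac12$ and $T_nx:=e^{2\mathrm i/(n+1)}x$. Then $\mathrm{Fix}(T_n)=\{0\}$ and
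$$x_{n+1}=\cos\Big(\frac1{n+1}\Big)e^{\mathrm i/(n+1)}x_n.$$
For $x_0\ne0$ the cluster points fill a circle. Thus the last assertion of [12, Theorem 4.4] needs a further hypothesis on $(T_n)$. Theorem 4.5 of [12] is unaffected and is contained in (i).

## 4. Divergence results

We now show that the hypothesis on the preorder in Theorem 3.3 is optimal. The main task is to treat one dominant resolvent and two others whose weights are incomparable.

Three devices come from examples in which convergence is weak but not strong. Turning a vector through many small angles and separating the time scales are used by Baillon [2] and Hundal [11]. A curve given by a positive kernel is used by Bauschke and Tung [5]. Here the path must also return infinitely often to its starting point, which is the purpose of Lemma 4.1.

A *coloured path* is a bounded sequence $(v_j)_{j\ge0}$ in a separable Hilbert space, with a colour $\kappa_j\in\{0,1,2\}$ for each step from $v_j$ to $v_{j+1}$, and with an infinite set of indices called *stops*. We put
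$$Z_j:=\{j'>j:\ \kappa_j\in\{0,\kappa_{j'-1},\kappa_{j'}\}\ \text{ or }\ j'\text{ is a stop}\}.$$
Each colour will correspond to an operator, and $Z_j$ lists the later points at which the operator of colour $\kappa_j$ will be in use. Colour $0$ is in use everywhere, and all colours are in use at a stop.

**Lemma 4.1.** *There are a coloured path $(v_j)$ which does not converge weakly and a summable sequence $\eta_j\ge0$ such that*
$$\langle v_{j+1}-v_j,v_{j'}\rangle\ge-\eta_j\qquad\text{for all } j \text{ and all }j'\in Z_j.\tag{4.1}$$

**Proof.** We work in $L^2(0,\infty)\oplus\ell^2\oplus\ell^2$. Each point will have a *main part* in the first two summands and a small *tag* in the third. Let $(f_i)_{i\ge0}$ be an orthonormal sequence in the second summand.

*The curve.* For $t\ge1$, let $\xi(t)\in L^2(0,\infty)$ be the function $x\mapsto e^{-1/t}\sqrt{2t}\,e^{-tx}$. Direct computation gives $\|\xi(t)\|\le1$, $\|\xi'(t)\|\le2$ and
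$$\langle\xi(t),\xi(s)\rangle=e^{-1/t-1/s}\,\frac{2\sqrt{st}}{s+t}\in\Big(0,\,2\sqrt{t/s}\,\Big],\tag{4.2}$$
$$\langle\xi'(t),\xi(s)\rangle=\langle\xi(t),\xi(s)\rangle\Big(\frac1{t^2}+\frac{s-t}{2t(s+t)}\Big)>0\qquad\text{if }t\le s+1.\tag{4.3}$$
By compactness, there is a nonincreasing sequence $c_l\in(0,2^{-l}]$, $l\ge1$, with
$$\langle\xi'(t),\xi(s)\rangle\ge c_l,\quad\langle\xi(1),\xi(s)\rangle\ge c_l\qquad\text{for }s\in[l,l+1],\ t\in[1,l+1].\tag{4.4}$$

*The tags.* In the third summand, choose linearly independent vectors $h_k^a$ ($k\ge1$, $a=0,1,2,3$) such that, for $l<k$,
$$\big(\langle h_k^a,h_l^b\rangle\big)_{a=0,1,2,3}=\begin{cases}(0,1,2,3)&\text{if }b\in\{1,2\},\\(0,1,-2,-1)&\text{if }b\in\{3,0\}.\end{cases}\tag{4.5}$$
This is possible by induction on $k$. The earlier vectors are independent, so their span contains a vector with any prescribed inner products. Adding a new orthogonal unit vector preserves independence.

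Next choose positive multiples $N_k$ of $4$ and numbers $\delta_k>0$ such that $\delta_k$ and $\tau_k:=\delta_k\max_a\|h_k^a\|$ are nonincreasing and
$$\delta_k\delta_l\ge\frac2{N_k}\quad(l<k),\qquad\qquad2\tau_k\tau_l\le\frac{c_l}{N_k}\quad(l\ge k).\tag{4.6}$$
To do so, take $N_1=4$ and $\delta_1$ small. For $l\ge2$, put $\delta_l:=2/(N_l\delta_{l-1})$. Then $\delta_l$, $\tau_l$ and $N_l\tau_l^2$ tend to zero as $N_l\to\infty$, so any sufficiently large $N_l$ will do.

*The path.* A *stage of level $k$* along an arc $\zeta$ defined on $[0,1]$ consists of the points
$$\zeta(s/N_k)+\delta_kh_k^{a},\qquad s=0,\dots,N_k-1,\quad a:=s\bmod4.$$
We call $a$ the *phase* of the point. The step leaving it has colour $0,1,0,2$ for $a=0,1,2,3$, respectively.

Let $K_i:=2^{2^i}$. The path consists of successive rounds $i=0,1,\dots$, and round $i$ is made of:

- the *ordinary* stages, of levels $k=1,\dots,K_i-1$, along $\zeta(\theta):=\xi(k+\theta)$;
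- an *exit* stage of level $K_{i+1}$ along the quarter circle
$$\zeta(\theta):=\cos(\pi\theta/2)\,\xi(K_i)+\sin(\pi\theta/2)\,\|\xi(K_i)\|f_i;$$
- a stop at the point $\|\xi(K_i)\|f_i+\delta_{K_{i+1}}h^0_{K_{i+1}}$, which we count as an exit point of level $K_{i+1}$ and phase $0$.

The step from this stop to the first point of the next round has colour $0$.

Steps of colour $1$ have endpoints of phases $1,2$, and steps of colour $2$ have endpoints of phases $3,0$. The path is bounded. It does not converge weakly, because $\langle v_j,\xi(1)\rangle$ equals $e^{-2}$ at the start of each round and $0$ at each stop.

*Verification of* (4.1). Consider first a step $\Delta=v_{j+1}-v_j$ leaving a point of a stage of level $k$ in round $i$. Let $z=v_{j'}$, with $j'\in Z_j$, have level $l$. Write $\Delta=\Delta'+\Delta''$ and $z=z'+z''$ for the decompositions into main part and tag. Then
$$\|\Delta'\|\le2/N_k,\qquad\|\Delta''\|\le2\tau_k,\qquad\|z'\|\le1,\qquad\|z''\|\le\tau_l.$$

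Suppose $l<k$. Then $j'$ is not a stop, since later stops have level at least $K_{i+1}\ge k$. A step of colour $0$ increases the entry in either row of (4.5) by one. A step of colour $1$ does so in the first row, and $z$ then has phase $1$ or $2$. A step of colour $2$ does so in the second row, and $z$ then has phase $3$ or $0$. If this last step enters a higher level, its final inner product is still zero. In all cases $\langle\Delta'',z''\rangle=\delta_k\delta_l$, and (4.6) gives $\langle\Delta,z\rangle\ge0$.

Suppose $l\ge k$. Then $|\langle\Delta'',z''\rangle|\le c_l/N_k$ by (4.6), and there are three cases.

(a) The step and the point $z$ are both ordinary. By (4.4), $\langle\Delta',z'\rangle\ge c_l/N_k$. So $\langle\Delta,z\rangle\ge0$.

(b) The step is ordinary and $z$ is an exit point of a round $i'\ge i$. The first component of $z$ is a nonnegative multiple of $\xi(K_{i'})$, so $\langle\Delta',z'\rangle\ge0$ by (4.3). As $l\ge K_{i+1}$, we get $\langle\Delta,z\rangle\ge-c_{K_{i+1}}/N_k$.

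(c) The step belongs to the exit stage, so $k=K_{i+1}=K_i^2$. If $z$ is in the same round, then $z'$ lies on the quarter circle at or beyond the end of the step, and $\langle\Delta',z'\rangle\ge0$. Otherwise $z\perp f_i$, and the first component of $z$ is $\lambda\xi(s)$ with $0\le\lambda\le1$ and $s\ge K_i^2$. By (4.2), in either case
$$\langle\Delta,z\rangle\ge-\big(4K_i^{-1/2}+c_{K_{i+1}}\big)/N_k.$$

It remains to consider the step leaving the stop of round $i$:
$$\Delta=\xi(1)+\delta_1h_1^0-\|\xi(K_i)\|f_i-\delta_{K_{i+1}}h_{K_{i+1}}^0.$$
A later point $z$ of level $l$ is orthogonal to $f_i$, so (4.6) gives
$$\langle\Delta,z\rangle\ge\langle\xi(1),z'\rangle-c_l-c_{K_{i+1}}.$$
If $z$ is ordinary, then $\langle\xi(1),z'\rangle\ge c_l$. If it is an exit point, then $\langle\xi(1),z'\rangle\ge0$ and $c_l\le c_{K_{i+1}}$. Hence $\langle\Delta,z\rangle\ge-2c_{K_{i+1}}$.

A stage of level $k$ has $N_k$ steps, and round $i$ has $K_i$ stages. The errors $\eta_j$ in this round therefore add up to at most $(K_i+2)c_{K_{i+1}}+4K_i^{-1/2}$, which is summable in $i$. □

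We next refine this path so that each step is a projection onto a half-space.

**Lemma 4.2.** *There is a coloured path $(p_k)$ in $\ell^2$ which does not converge weakly and satisfies $p_{k+1}\ne p_k$, such that each half-space*
$$H_k:=\{z:\langle p_{k+1}-p_k,\,z-p_{k+1}\rangle\ge0\}$$
*contains $0$ and all the points $p_{k'}$ with $k'\in Z_k$.*

**Proof.** Take $(v_j)$ from Lemma 4.1, and enlarge the space by new orthonormal vectors $e_j,e_j'$ ($j\ge0$). For a sufficiently large constant $R_0$, we can choose $\phi_j\ge0$ so that $\hat v_j:=v_j+\phi_je_j$ satisfies
$$\|\hat v_j\|^2=R_0-\sum_{i<j}(2\eta_i+2^{-i}).$$
By (4.1),
$$\|\hat v_j-z\|^2-\|\hat v_{j+1}-z\|^2\ge2^{-j}\qquad\text{for }z\in\{0\}\cup\{\hat v_{j'}:j'\in Z_j\}.\tag{4.7}$$

Fix $j$, and let $u_j$ be the unit vector in the direction of $\hat v_{j+1}-\hat v_j\neq0$. For an integer $\nu\ge3$, put
$$\theta:=\frac\pi\nu,\qquad a:=\frac{\|\hat v_{j+1}-\hat v_j\|}{1+\cos^\nu\theta},\qquad o_j:=\hat v_j+au_j.$$
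As $\nu\to\infty$, the point $o_j$ tends to the midpoint of $[\hat v_j,\hat v_{j+1}]$. By (4.7), we can fix $\nu$ so large that the convex set
$$V_j:=\{z:\ \langle z-o_j,u_j\rangle\ge0,\ \langle z,e_j'\rangle=0\}$$
contains $0$ and all $\hat v_{j'}$ with $j'\in Z_j$. Join $q_0=\hat v_j$ to $q_\nu=\hat v_{j+1}$ through the points
$$q_s:=o_j+a\cos^s\theta\,\big(-\cos(s\theta)u_j+\sin(s\theta)e_j'\big),\qquad0\le s\le\nu,$$
and give all these steps the colour $\kappa_j$. Doing this for every $j$, and keeping the original stops, defines $(p_k)$. This path is bounded. It does not converge weakly, since its subsequence $(\hat v_j)$ projects onto $(v_j)$.

The difference $q_{s+1}-q_s$ is a positive multiple of
$$t_s:=\sin((s+1)\theta)\,u_j+\cos((s+1)\theta)\,e_j',$$
and
$$\langle t_s,q_{s'}-o_j\rangle=a\cos^{s'}\theta\,\sin((s'-s-1)\theta).$$
So the half-space of this step is $\{z:\langle t_s,z-o_j\rangle\ge0\}$, and it contains $q_{s'}$ for all $s'>s$. Since $\langle t_s,u_j\rangle\ge0$, it also contains $V_j$. The same inequality shows that every $q_s$ lies in $[\hat v_j,\hat v_{j+1}]+\mathbb Re_j'$.

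The only points left to check are those inserted in a step $j'>j$ with $\kappa_j\in\{0,\kappa_{j'}\}$. In that case $j'$ and $j'+1$ belong to $Z_j$. The inserted points thus lie in $V_j+\mathbb Re'_{j'}=V_j$. □

**Theorem 4.3.** *Let $(r_n)$ be any sequence with $\inf r_n>0$. There exist*

(i) *operators $A_0,A_1,A_2$ on $\ell^2$ which are $1$-Lipschitz gradients of convex functions and vanish at $0$,*

(ii) *nonincreasing sequences $(\alpha_n),(\beta_n)\subset(0,\frac13]$ which tend to zero and satisfy $\sum\min\{\alpha_n,\beta_n\}=\infty$,*

*and a point $x_0$ such that the sequence*
$$x_{n+1}:=(1-\alpha_n-\beta_n)J^{A_0}_{r_n}x_n+\alpha_nJ^{A_1}_{r_n}x_n+\beta_nJ^{A_2}_{r_n}x_n\tag{4.8}$$
*does not converge weakly.*

**Proof.** Take the path of Lemma 4.2, with colours $\kappa_k$. Put $R:=\sup\|p_k\|$ and $\varepsilon:=\inf r_n$. Choose a unit vector $e$ and $\sigma>0$ with
$$\limsup\langle p_k,e\rangle-\liminf\langle p_k,e\rangle>28R\sigma.\tag{4.9}$$
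Let $P_k$ be the metric projection onto $H_k$. The operators will be
$$A_i:=\sum_{k:\ \kappa_k=i}\lambda_k(I-P_k),\qquad0<\lambda_k\le2^{-k-1}.$$
They satisfy (i), because $I-P_k$ is the nonexpansive gradient of $\frac12\mathrm{dist}(\cdot,H_k)^2$ and vanishes at $0$. In particular, they are m-accretive.

*Choice of the parameters.* Start with $n_0:=0$ and $\omega_0:=\frac13$. Given $n_k$ and $\omega_k$, choose successively $\lambda_k\in(0,2^{-k-1}]$, an integer $m_k\ge1$ and $\omega_{k+1}\in(0,\omega_k/2]$ such that
$$\lambda_k\sum_{n<n_k}r_n\le\sigma2^{-k},\qquad\Big(1-\frac{\omega_k\varepsilon\lambda_k}{1+\varepsilon\lambda_k}\Big)^{m_k}\le\sigma2^{-k},\qquad m_k\omega_{k+1}\le\sigma2^{-k}.\tag{4.10}$$
For $n_k\le n<n_k+m_k$ and $i\in\{1,2\}$, give $A_i$ the weight $\omega_k$ if $i=\kappa_k$, and the weight $\omega_{k+1}$ otherwise. If $k+1$ is a stop, append a pause of $\lceil1/\omega_{k+1}\rceil$ iterations with $\alpha_n=\beta_n=\omega_{k+1}$. These iterations form block $k$, and $n_{k+1}$ is the next index.

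The two weights are nonincreasing and tend to zero. Each pause contributes at least $1$ to $\sum\min\{\alpha_n,\beta_n\}$, so (ii) holds.

*Resolvents along the path.* Let $A_i^k$ be the part of the series for $A_i$ with indices at most $k$. By Lemma 4.2, the segment $[p_k,p_{k+1}]$ lies in $H_l$ whenever $l<k$ and $\kappa_l\in\{0,\kappa_k\}$. Moreover, $P_k$ maps this segment to $p_{k+1}$. For $y$ in the segment we therefore have
$$J_r^{A^k_{\kappa_k}}y=p_{k+1}+\frac{y-p_{k+1}}{1+r\lambda_k},\qquad\text{and}\qquad J_r^{A_0^k}y=y\ \text{ if }\kappa_k\ne0.\tag{4.11}$$
If $k+1$ is a stop, all three operators $A_i^k$ vanish at $p_{k+1}$.

For $\|y\|\le R$, the point $y':=J_r^{A_i^k}y$ satisfies $\|y'\|\le R$ and $y'=J_r^{A_i}(y+r(A_i-A_i^k)y')$. Hence
$$\|J_r^{A_i}y-J_r^{A_i^k}y\|\le rR\sum_{l>k}\lambda_l.\tag{4.12}$$

*An approximate orbit.* Put $y_{n_k}:=p_k$. During the next $m_k$ iterations, let
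$$y_{n+1}:=y_n-\gamma_n\frac{r_n\lambda_k}{1+r_n\lambda_k}(y_n-p_{k+1}),$$
where $\gamma_n\ge\omega_k$ is the weight of $A_{\kappa_k}$. Replace the last of these points by $p_{k+1}$, and remain there during the pause, if there is one. All these points lie in $[p_k,p_{k+1}]$.

Write (4.8) as $x_{n+1}=U_nx_n$. By (4.11), the sum $\sum_n\|y_{n+1}-U_ny_n\|$ has three contributions, which we bound using (4.10).

- The replacement by $p_{k+1}$ costs at most $2R\sigma2^{-k}$ in block $k$.
- Before the pause, the resolvents of the $A_i$ with $i\in\{1,2\}\setminus\{\kappa_k\}$ have been replaced by the identity. Each moves $y_n$ by at most $2R$, so this costs at most $4Rm_k\omega_{k+1}\le4R\sigma2^{-k}$ in block $k$.
- All other resolvents have been replaced by those of the $A_i^k$. By (4.12), the cost over all blocks is at most $R\sum_l\lambda_l\sum_{n<n_l}r_n\le2R\sigma$.

The total is at most $14R\sigma$. Take $x_0:=p_0$. Since each $U_n$ is nonexpansive, $\|x_{n_k}-p_k\|\le14R\sigma$ for all $k$. By (4.9), $\langle x_n,e\rangle$ does not converge. □

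Theorems 3.3 and 4.3 together give the classification.

**Theorem 4.4.** *Let $\succeq$ be a preorder on $\{1,\dots,d\}$, and let $(r_n)$ satisfy $\inf r_n>0$. The following statements are equivalent.*

(a) *The preorder is almost total.*

(b) *Under* (G) *and* (H1)–(H3), *every sequence* (1.2) *whose weights respect $\succeq$ converges weakly.*

(c) *In $\ell^2$, every sequence $x_{n+1}=\sum_i\alpha_{i,n}J^{B_i}_{r_n}x_n$ converges weakly, provided that the $B_i$ are Lipschitz gradients of convex functions with a common zero and that the weights are positive, add up to $1$, respect $\succeq$ and satisfy $\sum_n\min_i\alpha_{i,n}=\infty$.*

**Proof.** The restriction of an almost total preorder to $\Sigma$ is almost total, so (a) implies (b) by Theorem 3.3. Statement (c) is a special case of (b).

Suppose (a) fails. Then there are incomparable indices $i,j$ and an index $k$ which is equivalent to neither and is not dominated by both. We claim that there are incomparable indices $b,c$ and an index $a$ dominated by neither. If neither $i$ nor $j$ dominates $k$, take $(a,b,c):=(k,i,j)$. Otherwise we may assume $i\succeq k$ and $j\not\succeq k$. Then $k\not\succeq i$ and $k\not\succeq j$, so $(a,b,c):=(i,k,j)$ will do.

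Divide the indices into four groups, according to whether they are dominated by neither of $b,c$, by $b$ only, by $c$ only, or by both. The first three groups contain $a,b,c$, respectively. Take the data of Theorem 4.3. Put $\theta_n:=\frac12\min\{\alpha_n,\beta_n\}$ if the fourth group is nonempty, and $\theta_n:=0$ otherwise. Assign to the four groups the operators $A_0,A_1,A_2,A_0$ and the total weights
$$1-\alpha_n-\beta_n-\theta_n\ \big(\ge\tfrac16\big),\qquad\alpha_n,\qquad\beta_n,\qquad\theta_n,$$
shared equally within each group.

If $l\succeq l'$, then whichever of $b,c$ dominates $l$ also dominates $l'$. Hence these weights respect $\succeq$, and they satisfy the other requirements in (c). The resulting iteration is (4.8), so (c) fails. □

**Remark 4.1.** The dominant resolvent is essential in Theorem 4.3. If $J^{A_0}_{r_n}$ is replaced by the identity, then (4.8) is an instance of (1.2) with $d=2$ and converges weakly for all weights. Note also that Theorem 3.3 covers metric projections in Hilbert space, since they are resolvents of normal cones. The resolvents in Theorem 4.3 are not projections, and we do not know whether the same classification holds for projections alone.
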